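# Viscosity approximation for zeros of accretive operators and systems of variational inequalities, with a parameter range that is optimal in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common solutions of an accretive inclusion $0\in(A+B)x$ and of a system of two generalized variational inequalities with inverse-strongly accretive operators are approximated in norm by an explicit viscosity forward-backward method. The space is strictly convex and $q$-uniformly smooth, $B$ is m-accretive, and $A$ need only be Lipschitz and accretive. The usual separate bounds on the two constants of the system are replaced by one weaker bound on a weighted sum. In Hilbert spaces, the conditions $\mu_i<2a_i$ become $\mu_1/a_1+\mu_2/a_2\le4$. The new bound is optimal in every infinite-dimensional $L_p$ space, $1<p<\infty$, with $q=\min\{p,2\}$. If it fails, no deterministic method based on operator evaluations converges, even weakly, for all uniquely solvable systems. The counterexamples use one constraint set if $p=2$ and two constraint sets otherwise.

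**Keywords.** Accretive operator; System of variational inequalities; Viscosity method; Forward-backward method; Resisting oracle.

**2020 Mathematics Subject Classification.** 47H06, 47J25, 65K15.

## 1. Introduction

Throughout, $X$ is a real Banach space, $1<q\le2$ and $q'=q/(q-1)$. The space is *strictly convex* if its unit sphere contains no segment. It is *$q$-uniformly smooth* if, for some $c>0$, one has $\|x+y\|+\|x-y\|\le2+c\|y\|^q$ whenever $\|x\|=1$. For $1<p<\infty$, the space $L_p$ has both properties with $q=\min\{p,2\}$.

In a smooth space and for $s>1$, we write $J_sx$ for the unique functional with $\langle x,J_sx\rangle=\|x\|^s$ and $\|J_sx\|=\|x\|^{s-1}$, and we put $J=J_2$. Thus $J_sx=\|x\|^{s-2}Jx$ for $x\ne0$.

Recall that $B:X\to2^X$ is *accretive* if $\langle u-v,J_q(x-y)\rangle\ge0$ for $u\in Bx$, $v\in By$. It is *m-accretive* if, in addition, $I+\tau B$ is onto for all $\tau>0$. Its resolvents $J^B_\tau=(I+\tau B)^{-1}$ are then nonexpansive on $X$. A single-valued operator $A$ is *$a$-inverse-strongly accretive* (always of order $q$ in this paper) if
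$$\langle Ax-Ay,J_q(x-y)\rangle\ge a\|Ax-Ay\|^q$$
on its domain. Such an operator is Lipschitz with constant $a^{1-q'}$.

A retraction $\Pi$ onto a set $C$ is sunny and nonexpansive exactly when $\langle x-\Pi x,J(y-\Pi x)\rangle\le0$ for all $x$ in its domain and all $y\in C$; see [1]. If a closed convex set $C$ admits such a retraction $\Pi_C$ from $X$, then
$$N_Cx=\{v:\langle v,J(y-x)\rangle\le0\ \ \forall y\in C\},\qquad x\in C,$$
is an m-accretive operator, and all its resolvents equal $\Pi_C$.

Let $C_1,C_2$ be two such sets. Let $A_1:C_2\to X$ and $A_2:C_1\to X$ be inverse-strongly accretive with constants $a_1,a_2>0$, and let $\mu_1,\mu_2>0$. We study the problem of finding $(x^*,y^*)\in C_1\times C_2$ with
$$\begin{cases}\langle x^*-y^*+\mu_1A_1y^*,J(x-x^*)\rangle\ge0,&\forall x\in C_1,\\ \langle y^*-x^*+\mu_2A_2x^*,J(y-y^*)\rangle\ge0,&\forall y\in C_2.\end{cases}\tag{1.1}$$
The first components of the solutions are the fixed points of $G=\Pi_{C_1}(I-\mu_1A_1)\Pi_{C_2}(I-\mu_2A_2)$.

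With $C_1=C_2$, this system extends the variational inequality of Aoyama, Iiduka and Takahashi [2]. It was studied in Hilbert spaces by Ceng, Wang and Yao [3]. For Banach spaces see [4, 5], and see [6] for systems of inclusions. Yang [7, Theorem 3.1] proved that an implicit viscosity method converges strongly to a point of $(A+B)^{-1}(0)\cap\operatorname{Fix}(G)$. There $X$ is uniformly convex and $q$-uniformly smooth, $A$ is inverse-strongly accretive, and
$$\kappa_q\mu_1^{q-1}<qa_1,\qquad\kappa_q\mu_2^{q-1}<qa_2,\tag{1.2}$$
where $\kappa_q$ is the constant of Lemma 2.1.

Condition (1.2), or its non-strict form, is the standard hypothesis on (1.1), and its role is to make $G$ nonexpansive. However, $\mu_1$ and $\mu_2$ are not step sizes that one is free to reduce, because the solutions depend on them. So (1.2) limits the problems that can be solved. In Hilbert spaces, the composition rule for conically averaged operators [8, Theorem 2.7] (see also [9]) can be applied to the four factors of $G$. It reaches some pairs outside (1.2), all of which satisfy $\mu_i<3a_i$.

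In this paper, we replace (1.2) by
$$\Lambda:=\mu_1(qa_1)^{1-q'}+\mu_2(qa_2)^{1-q'}\ \le\ \sigma_q(X):=q'\inf_{J_qx\ne J_qy}\frac{\langle x-y,J_qx-J_qy\rangle}{\|J_qx-J_qy\|^{q'}}.\tag{1.3}$$
In the $(\mu_1,\mu_2)$-plane, (1.3) is a triangle that contains the rectangle (1.2) and has at least twice its area. In $L_p$ with $p\ge2$ and dimension at least two, it reads
$$\frac{\mu_1}{a_1}+\frac{\mu_2}{a_2}\le\frac4{p-1}.$$

Theorem 3.1 obtains the viscosity limit of [7] under (1.3) by a different, explicit iteration. It needs neither uniform convexity of $X$ nor inverse-strong accretivity of $A$. Theorem 3.2 shows that, in infinite-dimensional $L_p$ spaces, no deterministic method solves all systems (1.1) for any pair outside (1.3). In Hilbert spaces this remains true with $C_1=C_2$. We do not decide whether (1.3) is optimal for the subclass $C_1=C_2$ when $p\ne2$.

The convergence proof works in $X\times X$. For $A_1=A_2=0$ in Hilbert spaces, this reformulation appears in [10]. The new point is that the product operator stays accretive throughout (1.3). The negative result uses the resisting-oracle principle [11] and a variant of Kakutani's fixed-point-free map [12]. Earlier lower bounds for computing fixed points of Lipschitz maps can be found in [13].

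## 2. Preliminaries

**Lemma 2.1.** [14] *If $X$ is $q$-uniformly smooth, there is $\kappa_q>0$ such that*
$$\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+\kappa_q\|y\|^q,\qquad\forall x,y\in X.$$
*In $L_p$ with $p\ge2$, one can take $\kappa_2=p-1$.*

**Lemma 2.2.** [15] *Let $d_n,c_n\ge0$ and $t_n\in(0,1)$ satisfy $d_{n+1}\le(1-t_n)d_n+t_nb_n+c_n$. If $\sum t_n=\infty$, $\limsup b_n\le0$ and $\sum c_n<\infty$, then $d_n\to0$.*

**Lemma 2.3.** [16] *Let $R,R'$ be nonexpansive self-mappings of a closed convex subset of a strictly convex Banach space. If they have a common fixed point, then $\operatorname{Fix}(\frac12(R+R'))=\operatorname{Fix}(R)\cap\operatorname{Fix}(R')$.*

**Lemma 2.4.** [17, 18, 19] *Let $K$ be a closed convex subset of a uniformly smooth Banach space, and let $W:K\to K$ be nonexpansive with a fixed point. Then there is a sunny nonexpansive retraction $Q$ of $K$ onto $\operatorname{Fix}(W)$. If $u,p_0\in K$, $b,\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the sequence*
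$$p_{n+1}=\alpha_nu+(1-\alpha_n)\big((1-b)p_n+bWp_n\big)$$
*converges strongly to $Qu$.*

We shall also use the elementary identity
$$\max_{s\ge0}\,(st-as^q)=\tfrac1{q'}(qa)^{1-q'}t^{q'},\qquad a>0,\ t\ge0.\tag{2.1}$$
The lower bounds in the next lemma are standard, and we include their short proofs.

**Lemma 2.5.** *If $X$ is $q$-uniformly smooth, then $\sigma_q(X)\ge2\kappa_q^{1-q'}$. If $X$ is an $L_p$ space of dimension at least two and $q=\min\{p,2\}$, then $\sigma_q(X)=\sigma$, where*
$$\sigma=p'2^{2-p'}\quad(1<p\le2),\qquad\sigma=\frac2{p-1}\quad(2\le p<\infty).$$

*Proof.* Convexity and Lemma 2.1 give, for all $x,y,z$,
$$\|y\|^q+q\langle x+z-y,J_qy\rangle\le\|x+z\|^q\le\|x\|^q+q\langle z,J_qx\rangle+\kappa_q\|z\|^q.$$
Optimizing over $z$ by (2.1), we get
$$\|x\|^q-\|y\|^q-q\langle x-y,J_qy\rangle\ge\tfrac q{q'}\kappa_q^{1-q'}\|J_qx-J_qy\|^{q'}.$$
Interchange $x$ and $y$ and add. This proves the first assertion, and also $\sigma_2(L_p)\ge\sigma$ for $p\ge2$.

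For $p\le2$, the integral of $|s|^{p'-2}$ over an interval of given length is least when the interval is centred at $0$. Hence
$$(|a|^{p'-2}a-|b|^{p'-2}b)(a-b)\ge2^{2-p'}|a-b|^{p'},\qquad a,b\in\mathbb R.$$
Applying this pointwise to $J_px$ and $J_py$ and integrating gives $\sigma_p(L_p)\ge\sigma$.

For the reverse inequalities it suffices to work in $Z=\ell_p^2$. Take $h_0=(1,0)$ and $h=(0,1)$ if $p\le2$. Take $h_0=2^{-1/p}(1,1)$ and $h=2^{-1/p}(1,-1)$ if $p>2$. For small $\varepsilon>0$, choose $\xi>0$ so that
$$x=\xi h_0+\varepsilon h,\qquad y=\xi h_0-\varepsilon h$$
are unit vectors. Then $\xi\to1$ as $\varepsilon\to0$. Put $t=2\langle h,J_qx\rangle$. For $p\le2$ we have $t=2\varepsilon^{p-1}$, and for $p>2$ we have
$$t=(\xi+\varepsilon)^{p-1}-(\xi-\varepsilon)^{p-1}=(2(p-1)+o(1))\varepsilon.$$
By symmetry and these formulas,
$$\begin{gathered}\langle h,J_qx\rangle=-\langle h,J_qy\rangle=t/2,\qquad\langle y,J_qx\rangle=\langle x,J_qy\rangle=1-\varepsilon t,\\ 2q'\varepsilon t=(\sigma+o(1))t^{q'}.\end{gathered}\tag{2.2}$$
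Since $\langle x-y,J_qx-J_qy\rangle=2\varepsilon t$ and $\|J_qx-J_qy\|\ge t$, it follows that $\sigma_q(X)\le\sigma$. $\square$

We write $E$ for $X\times X$ with the norm $(\|x\|^q+\|y\|^q)^{1/q}$. Its duality mapping is $J_q(x,y)=(J_qx,J_qy)$. It inherits strict convexity and $q$-uniform smoothness from $X$.

**Lemma 2.6.** *Let $X$ be $q$-uniformly smooth and $C_1,C_2\subset X$. Let $A_1:C_2\to X$ and $A_2:C_1\to X$ be inverse-strongly accretive with constants $a_1,a_2$. If (1.3) holds, then*
$$F(x,y)=(x-y+\mu_1A_1y,\ y-x+\mu_2A_2x)$$
*is accretive on $C_1\times C_2\subset E$.*

*Proof.* Given $(x,y)$ and $(\bar x,\bar y)$, put
$$\xi=x-\bar x,\quad\eta=y-\bar y,\quad w_1=A_1y-A_1\bar y,\quad w_2=A_2x-A_2\bar x,\quad d=J_q\xi-J_q\eta.$$
By (1.3) and (2.1),
$$\begin{aligned}&\langle F(x,y)-F(\bar x,\bar y),J_q(\xi,\eta)\rangle\\ &\quad=\langle\xi-\eta,d\rangle+\mu_1\big(\langle w_1,J_q\eta\rangle+\langle w_1,d\rangle\big)+\mu_2\big(\langle w_2,J_q\xi\rangle-\langle w_2,d\rangle\big)\\ &\quad\ge\frac{\sigma_q(X)}{q'}\|d\|^{q'}+\sum_{i=1}^2\mu_i\big(a_i\|w_i\|^q-\|w_i\|\|d\|\big)\\ &\quad\ge\frac{\sigma_q(X)-\Lambda}{q'}\|d\|^{q'}\ge0.\qquad\square\end{aligned}$$

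The last two lemmas serve the proof of optimality.

**Lemma 2.7.** *Let $Z=\ell_p^2$, $1<p<\infty$, $q=\min\{p,2\}$ and $\Lambda>\sigma$. There are nonzero $b_1,b_2\in Z$ and vectors $v_1,v_2\in Z$ such that*
$$\langle v_1,J_qb_2\rangle>a_1\|v_1\|^q,\qquad\langle v_2,J_qb_1\rangle>a_2\|v_2\|^q,\tag{2.3}$$
$$\langle b_2-\mu_1v_1,J_qb_1\rangle=\|b_1\|^q,\qquad\langle b_1-\mu_2v_2,J_qb_2\rangle=\|b_2\|^q.\tag{2.4}$$

*Proof.* Choose $\bar a_i>a_i$ with $\bar\Lambda:=\sum_i\mu_i(q\bar a_i)^{1-q'}>\sigma$. With $x,y,h,t$ as in (2.2), set
$$s_i=\Big(\frac t{q\bar a_i}\Big)^{q'-1},\quad c=\frac1q-\frac12,\quad w_1=s_1(-h+cty),\quad w_2=s_2(h+ctx).$$
Then $\langle w_1,J_qy\rangle=s_1t/q=\bar a_1s_1^q$ and $\langle w_2,J_qx\rangle=\bar a_2s_2^q$, while $\|w_i\|=(1+o(1))s_i$. So, for small $\varepsilon$,
$$\langle w_1,J_qy\rangle>a_1\|w_1\|^q,\qquad\langle w_2,J_qx\rangle>a_2\|w_2\|^q.\tag{2.5}$$

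Consider the affine functions
$$\rho_1(\lambda)=\langle y-\lambda\mu_1w_1,J_qx\rangle,\qquad\rho_2(\lambda)=\langle x-\lambda\mu_2w_2,J_qy\rangle.$$
By (2.2), $\rho_i(0)=1-\varepsilon t<1$ and
$$\rho_i(1)=1-\varepsilon t+\mu_is_it\Big(\frac12-c(1-\varepsilon t)\Big)=1+\frac{t^{q'}}{q'}\Big(\mu_i(q\bar a_i)^{1-q'}-\frac\sigma2+o(1)\Big).$$
Hence $\rho_1(1)\rho_2(1)=1+(\bar\Lambda-\sigma+o(1))t^{q'}/q'$.

Fix $\varepsilon$ so small that (2.5) holds, this product exceeds $1$, and both $\rho_i$ are positive on $[0,1]$. Then $\rho_1(\lambda)\rho_2(\lambda)=1$ for some $\lambda\in(0,1)$. Put
$$b_1=x,\quad b_2=\rho_2(\lambda)y,\quad v_1=\lambda\rho_2(\lambda)w_1,\quad v_2=\lambda w_2.$$
Homogeneity of $J_q$ gives (2.4). Together with (2.5) and $\lambda^q\le\lambda$, it also gives (2.3). $\square$

Let $e_1,e_2,\dots$ be the unit vector basis of $\ell_p$. Let $\mathcal P$ be the set of 1-Lipschitz functions $\varphi:\ell_p\to[0,1]$ whose zeros all lie in the closed unit ball.

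**Lemma 2.8.** *Suppose that a rule assigns to each list $(t_0,\dots,t_{n-1})\in[0,1]^n$, $n\ge0$, a point $z_n\in\ell_p$ and a real number $\omega_n$. Then some $\varphi\in\mathcal P$ with exactly one zero $u^*$ has the following property: when $t_n=\varphi(z_n)$ for all $n$, the numbers $\omega_n$ do not converge to the first coordinate $u_1^*$.*

*Proof.* A *node* is a pair $(c,r)\in\ell_p\times(0,\infty)$ with centre $c$. To it we attach the 1-Lipschitz function $u\mapsto(r^p+\|u-c\|^p)^{1/p}$. A *child* of this node is a node $(c+re_N,r/2)$, where $N\ge2$ is an index not used before. For fixed $u$,
$$\|u-c-re_N\|^p\to\|u-c\|^p+r^p\qquad(N\to\infty).$$
So $N$ can be chosen to make the function of the child exceed that of its parent on any given finite set.

Start with a positive root $(e_1/2,1/8)$ and a negative root $(-e_1/2,1/8)$, and place a marker on each. Let $\varphi_n$ be the minimum of $1$ and the functions of the nodes present before step $n$. At step $n$, put $t_n=\varphi_n(z_n)$ and add one node as follows.

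* If $\omega_n\le0$, give the marked node of the positive tree a child, move that marker to the child, and return the negative marker to its root.
* If $\omega_n>0$, give the marked node of the negative tree a child, and move that marker to the child.

In both cases, choose the child so that its function exceeds that of its parent at $z_0,\dots,z_n$. Then $\varphi=\inf_n\varphi_n$ is 1-Lipschitz, and $\varphi(z_n)=t_n$ for all $n$.

The nodes other than the roots form disjoint chains. Centres in different chains are at least $1/8$ apart, since the first node of each chain uses a coordinate of its own. If $\varphi(u)=0$, there are nodes $(c_j,r_j)$ with $c_j\to u$ and $r_j\to0$. These nodes eventually lie in one infinite chain, and $u$ is the limit of its centres. Conversely, the centres of an infinite chain converge to a zero of $\varphi$ of norm at most $3/4$.

If $\omega_n\le0$ infinitely often, the positive chain is the only infinite one, and $u_1^*=1/2$. Otherwise the last negative chain is the only infinite one, so $u_1^*=-1/2$ while $\omega_n>0$ eventually. In neither case does $\omega_n\to u_1^*$. $\square$

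## 3. Main results

The convergence theorem is stated for the system of inclusions
$$0\in x-y+\mu_1A_1y+B_1x,\qquad0\in y-x+\mu_2A_2x+B_2y.\tag{3.1}$$
The choice $B_i=N_{C_i}$ gives (1.1). With $G_i=J_1^{B_i}(I-\mu_iA_i)$, system (3.1) says that $x=G_1y$ and $y=G_2x$.

**Theorem 3.1.** *Let $X$ be strictly convex and $q$-uniformly smooth, and let $C_1,C_2\subset X$ be nonempty, closed and convex. Let $B,B_1,B_2$ be m-accretive, with domains in $C_1,C_1,C_2$ respectively. Let $A:C_1\to X$ be accretive and Lipschitz. Let $A_1:C_2\to X$ and $A_2:C_1\to X$ be inverse-strongly accretive with constants $a_1,a_2$, and let $f:C_1\to C_1$ be a $\delta$-contraction, $0<\delta<1$. Assume (1.3) and*
$$\Omega=(A+B)^{-1}(0)\cap\operatorname{Fix}(G_1G_2)\ne\emptyset.$$
*Let $L\ge1$ be a common Lipschitz constant of $A$, $I-\mu_1A_1$ and $I-\mu_2A_2$. Fix $0<\tau\le1/(2+2L)$ and $0<\beta<(1-\delta^q)/L^q$.*

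*Start from any $(x_0,y_0)\in C_1\times C_2$. Given $(x_n,y_n)$, put $(u,v,w)=(x_n,y_n,x_n)$ and perform $k_n$ times the simultaneous update*
$$\begin{cases}u\leftarrow J_\tau^{B_1}\big(x_n-\tau(u-v+\mu_1A_1v)\big),\\ v\leftarrow J_\tau^{B_2}\big(y_n-\tau(v-u+\mu_2A_2u)\big),\\ w\leftarrow J_\tau^B(x_n-\tau Aw).\end{cases}$$
*Call the result $(u_n,v_n,w_n)$, and set*
$$\begin{cases}x_{n+1}=\alpha_nf(x_n)+\frac{1-\alpha_n}3(x_n+u_n+w_n),\\ y_{n+1}=\alpha_n\big((1-\beta)y_n+\beta G_2x_n\big)+\frac{1-\alpha_n}3(2y_n+v_n).\end{cases}$$
*Suppose that $\alpha_n\in(0,1)$ and the positive integers $k_n$ satisfy*

(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$\sum2^{-k_n}<\infty$, for instance $k_n=\lceil2\log_2(n+2)\rceil$.*

*Then $x_n\to x^*$ and $y_n\to G_2x^*$ in norm, where $x^*$ is the unique point of $\Omega$ such that*
$$\langle x^*-f(x^*),J(x^*-z)\rangle\le0,\qquad\forall z\in\Omega.\tag{3.2}$$

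*Proof.* Put $K=C_1\times C_2\subset E$. Let $F$ be as in Lemma 2.6, and let $F'(x,y)=(Ax,0)$. Both are accretive and $(1+L)$-Lipschitz on $K$. The operators $M(x,y)=B_1x\times B_2y$ and $M'(x,y)=Bx\times\{0\}$ are m-accretive in $E$. For $\mathbf z\in K$, the mappings
$$\Gamma_{\mathbf z}\mathbf u=J_\tau^M(\mathbf z-\tau F\mathbf u),\qquad\Gamma'_{\mathbf z}\mathbf u=J_\tau^{M'}(\mathbf z-\tau F'\mathbf u)$$
are $\frac12$-contractions of $K$ into itself. Denote their fixed points by $R\mathbf z$ and $R'\mathbf z$.

The point $R\mathbf z$ is characterized by $\mathbf z\in R\mathbf z+\tau(F+M)R\mathbf z$. Since $F+M$ is accretive, $R$ is nonexpansive. Its fixed points are the solutions of (3.1). Likewise $R'$ is nonexpansive, with $\operatorname{Fix}(R')=(A+B)^{-1}(0)\times C_2$. By Lemma 2.3, $W=\frac12(R+R')$ satisfies
$$\operatorname{Fix}(W)=\{(z,G_2z):z\in\Omega\}.$$
Let $Q$ be the retraction onto this set given by Lemma 2.4.

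Next we identify the limit. Define $\mathbf f:K\to K$ by
$$\mathbf f(x,y)=\big(f(x),(1-\beta)y+\beta G_2x\big).$$
Convexity of $\|\cdot\|^q$ gives
$$\|\mathbf f(x,y)-\mathbf f(\bar x,\bar y)\|^q\le(\delta^q+\beta L^q)\|x-\bar x\|^q+(1-\beta)\|y-\bar y\|^q.$$
So $\mathbf f$ is a contraction with some constant $\bar\delta\in(0,1)$. Let $\mathbf z^*=(x^*,G_2x^*)$ be the fixed point of $Q\mathbf f$. Then
$$\langle\mathbf z^*-\mathbf f(\mathbf z^*),J_q(\mathbf z^*-\mathbf z)\rangle\le0,\qquad\forall\mathbf z\in\operatorname{Fix}(W).$$
Since $\mathbf z^*-\mathbf f(\mathbf z^*)=(x^*-f(x^*),0)$, this is (3.2). If $\bar x\in\Omega$ also solves (3.2), adding the two inequalities gives $\|x^*-\bar x\|^2\le\delta\|x^*-\bar x\|^2$. Hence $\bar x=x^*$.

It remains to show that $\mathbf z_n=(x_n,y_n)$ tends to $\mathbf z^*$. We have $(u_n,v_n)=(\Gamma_{\mathbf z_n})^{k_n}\mathbf z_n$, and therefore
$$\|(u_n,v_n)-R\mathbf z_n\|\le2^{-k_n}\|\mathbf z_n-R\mathbf z_n\|\le2^{1-k_n}\|\mathbf z_n-\mathbf z^*\|.$$
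The same bound holds for $\|(w_n,y_n)-R'\mathbf z_n\|$. With $S=\frac13I+\frac23W$, the iteration becomes
$$\mathbf z_{n+1}=\alpha_n\mathbf f(\mathbf z_n)+(1-\alpha_n)S\mathbf z_n+\mathbf e_n,\qquad\|\mathbf e_n\|\le2^{1-k_n}\|\mathbf z_n-\mathbf z^*\|.$$
Consequently the numbers
$$m_n=\max\Big\{\|\mathbf z_n-\mathbf z^*\|,\ \frac{\|\mathbf f(\mathbf z^*)-\mathbf z^*\|}{1-\bar\delta}\Big\}$$
satisfy $m_{n+1}\le(1+2^{1-k_n})m_n$. By (ii), $\{\mathbf z_n\}$ is bounded and $\sum\|\mathbf e_n\|<\infty$.

Following Suzuki [20], we compare $\{\mathbf z_n\}$ with the sequence
$$\mathbf p_0=\mathbf z_0,\qquad\mathbf p_{n+1}=\alpha_n\mathbf f(\mathbf z^*)+(1-\alpha_n)S\mathbf p_n.$$
Lemma 2.4 gives $\mathbf p_n\to Q\mathbf f(\mathbf z^*)=\mathbf z^*$. Moreover,
$$\|\mathbf z_{n+1}-\mathbf p_{n+1}\|\le\big(1-(1-\bar\delta)\alpha_n\big)\|\mathbf z_n-\mathbf p_n\|+\alpha_n\|\mathbf p_n-\mathbf z^*\|+\|\mathbf e_n\|.$$
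By Lemma 2.2, $\|\mathbf z_n-\mathbf p_n\|\to0$. Hence $\mathbf z_n\to\mathbf z^*$. $\square$

Under (1.2), each summand of $\Lambda$ is less than $\kappa_q^{1-q'}$. By Lemma 2.5, Theorem 3.1 therefore covers every problem treated in [7, Theorem 3.1], with the same limit. It also covers problems in which $G$ is not nonexpansive. For example, take $X=C_1=C_2=\mathbb R$, $A_1=I$, $A_2=0$, $a_1=a_2=\mu_2=1$ and $\mu_1=3$. Then (1.3) holds and $G=-2I$.

We now show that no change of algorithm can extend (1.3) in $L_p$. Fix all data of (1.1) except $A_1$. A *deterministic method* is any rule which, for each $n\ge0$, uses the values $A_1\zeta_0,\dots,A_1\zeta_{n-1}$ to produce an approximation $x_n\in X$ and the next evaluation point $\zeta_n\in C_2$. The rule may depend on the fixed data in any way, and it need not be continuous or computable. An iteration that evaluates $A_1$ finitely many times per step takes this form if its outputs are repeated.

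**Theorem 3.2.** *Let $X$ be an infinite-dimensional $L_p$ space, $1<p<\infty$, and let $q=\min\{p,2\}$. Let $a_1,a_2,\mu_1,\mu_2>0$ satisfy $\Lambda>\sigma_q(X)$. Then there are closed convex sunny nonexpansive retracts $C_1,C_2$ of $X$ and an $a_2$-inverse-strongly accretive $A_2:C_1\to X$ with the following properties.*

(a) *For some $a_1$-inverse-strongly accretive $A_1:C_2\to X$, the set $\operatorname{Fix}(G)$ consists of two distinct points $\pm\bar x$. In particular, (3.2) has no solution when $A=0$, $B=B_1=N_{C_1}$, $B_2=N_{C_2}$ and $f=0$.*

(b) *For every deterministic method, there is an $a_1$-inverse-strongly accretive $A_1:C_2\to X$ such that (1.1) has exactly one solution $(x^*,y^*)$ and $\{x_n\}$ does not converge weakly to $x^*$.*

*If $p=2$, one can take $C_1=C_2$.*

*Proof.* We first construct the sets. Choose disjointly supported unit vectors $g_1,g_2,\dots$ in $X$. For $b=(b',b'')\in Z=\ell_p^2$, define $U_b:\ell_p\to X$ by
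$$U_bu=\sum_ku_k(b'g_{2k-1}+b''g_{2k}).$$
Disjointness gives
$$\|U_bu\|=\|b\|\|u\|,\qquad\langle U_vu,J_qU_bu\rangle=\langle v,J_qb\rangle\|u\|^q.\tag{3.3}$$
For $b\ne0$, define $P_b:X\to\ell_p$ by $(P_b\zeta)_k=\|b\|^{-p}\langle\zeta,J_pU_be_k\rangle$. Hölder's inequality on the disjoint supports yields $\|P_b\|\le1/\|b\|$. Also
$$P_bU_v=\|b\|^{-q}\langle v,J_qb\rangle I.\tag{3.4}$$

Take $b_i,v_i$ from Lemma 2.7, and put $C_i=U_{b_i}(\ell_p)$. Then $\Pi_i=U_{b_i}P_{b_i}$ is a linear projection of norm one onto $C_i$. It is therefore a sunny nonexpansive retraction.

Next we construct the operators. The mapping
$$Tu=(1-\|u\|,u_1,u_2,\dots)$$
is a 2-Lipschitz self-mapping of the closed unit ball of $\ell_p$. It has no fixed point, since a fixed point would have equal coordinates and $T0\ne0$. The radial retraction $u\mapsto\hat u=u/\max\{1,\|u\|\}$ is 2-Lipschitz. So, for $\varphi\in\mathcal P$, the mapping
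$$\Phi(u)=\varphi(u)(\hat u-T\hat u)$$
is 8-Lipschitz, is bounded by $2$, and has the same zeros as $\varphi$.

By (2.3), we can fix $\gamma\in(0,1/\mu_1]$ such that
$$\langle v_1,J_qb_2\rangle-8\gamma\|b_1\|\|b_2\|^{q-1}\ge a_1\big(\|v_1\|+8\gamma\|b_1\|\big)^q.\tag{3.5}$$
Define
$$A_1U_{b_2}u=U_{v_1}u+\gamma U_{b_1}\Phi(u),\qquad A_2U_{b_1}u=U_{v_2}u.$$
By (2.3) and (3.3), $A_2$ is $a_2$-inverse-strongly accretive. For $\zeta=U_{b_2}u$ and $\bar\zeta=U_{b_2}\bar u$, (3.3) gives
$$\begin{aligned}\langle A_1\zeta-A_1\bar\zeta,J_q(\zeta-\bar\zeta)\rangle&\ge\big(\langle v_1,J_qb_2\rangle-8\gamma\|b_1\|\|b_2\|^{q-1}\big)\|u-\bar u\|^q,\\ \|A_1\zeta-A_1\bar\zeta\|&\le\big(\|v_1\|+8\gamma\|b_1\|\big)\|u-\bar u\|.\end{aligned}$$
Thus $A_1$ is $a_1$-inverse-strongly accretive by (3.5). Only $A_1$ depends on $\varphi$.

From (2.4) and (3.4) we obtain
$$\Pi_2(I-\mu_2A_2)U_{b_1}u=U_{b_2}u,\qquad\Pi_1(I-\mu_1A_1)U_{b_2}u=U_{b_1}\big(u-\mu_1\gamma\Phi(u)\big).\tag{3.6}$$
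Hence
$$\operatorname{Fix}(G)=\{U_{b_1}u:\varphi(u)=0\}.\tag{3.7}$$

For (a), take $\varphi(u)=\min\{1,\|u-e_1\|,\|u+e_1\|\}$. Then $\Omega=\{\pm\bar x\}$ with $\bar x=U_{b_1}e_1$. For either candidate $x^*$, (3.2) fails at $z=-x^*$.

For (b), note that $A_1\zeta_n$ is determined by $\zeta_n$ and the single number $\varphi(z_n)$, where $z_n=P_{b_2}\zeta_n$. Let $\omega_n$ be the first coordinate of $P_{b_1}x_n$. A deterministic method then induces a rule as in Lemma 2.8. For the function $\varphi$ given by that lemma, (3.7) shows that the system has a unique solution, with $x^*=U_{b_1}u^*$. Weak convergence of $\{x_n\}$ to $x^*$ would imply $\omega_n\to u_1^*$, which is false.

Finally, let $p=2$. Write $X=H\oplus\mathbb R$ and carry out the construction above in $H$. Extend the operators to $H$ by
$$\hat A_1=A_1\Pi_2+\frac{I-\Pi_2}{2a_1},\qquad\hat A_2=A_2\Pi_1+\frac{I-\Pi_1}{2a_2}.$$
In a Hilbert space, an operator $D$ is $a$-inverse-strongly accretive exactly when $I-2aD$ is nonexpansive. Since $I-2a_i\hat A_i=(I-2a_iA_i)\Pi_{3-i}$, the extensions keep the constants $a_i$. Put
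$$K_i=\{U_{b_i}u:\|u\|\le1\},\qquad C=\operatorname{conv}\big((K_1\times\{0\})\cup(K_2\times\{1\})\big).$$
The set $C$ is convex and weakly compact. Choose $r$, independent of $\varphi$, which bounds $\|z\|$ and both $\|z-\mu_i\hat A_iz\|$ for $(z,t)\in C$. For $\|w\|\le r$, the metric projections satisfy
$$\Pi_C(w,t)=\begin{cases}(\Pi_{K_1}w,0),&t\le-4r^2,\\ (\Pi_{K_2}w,1),&t\ge1+4r^2.\end{cases}\tag{3.8}$$
Indeed, it suffices to check the projection inequality on the two sets that generate $C$. In the first case it is clear on $K_1\times\{0\}$, and for $k\in K_2$ we have
$$\langle w-\Pi_{K_1}w,k-\Pi_{K_1}w\rangle+t\le4r^2+t\le0.$$
The second case is symmetric.

Consider (1.1) with both sets equal to $C$ and with the operators
$$\tilde A_1(z,t)=\Big(\hat A_1z,\frac{1+4r^2}{\mu_1}\Big),\qquad\tilde A_2(z,t)=\Big(\hat A_2z,-\frac{1+4r^2}{\mu_2}\Big).$$
They are inverse-strongly accretive with constants $a_1,a_2$. By (3.8), the associated mapping $\tilde G$ sends $C$ into $K_1\times\{0\}$.

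For $\|u\|\le1$, the point $u-\mu_1\gamma\Phi(u)$ is a convex combination of $u$ and $Tu$, so it lies in the unit ball. Using $\Pi_{K_i}=\Pi_{K_i}\Pi_i$, (3.6) and (3.8), we obtain
$$\tilde G(U_{b_1}u,0)=\big(U_{b_1}(u-\mu_1\gamma\Phi(u)),0\big).$$
The zeros of $\varphi$ lie in the unit ball, so $\operatorname{Fix}(\tilde G)=\{(U_{b_1}u,0):\varphi(u)=0\}$. An evaluation of $\tilde A_1$ at $(z,t)$ uses only the value $\varphi(P_{b_2}z)$. The proofs of (a) and (b) now apply to the $H$-components. $\square$

**Corollary 3.3.** *Let $X$ be an infinite-dimensional $L_p$ space, $1<p<\infty$, let $q=\min\{p,2\}$, and fix $a_1,a_2,\mu_1,\mu_2>0$. The following are equivalent.*

(i) *For every choice of $C_1,C_2,A_2$ in (1.1), some deterministic method converges strongly to a point of $\operatorname{Fix}(G)$ for every $a_1$-inverse-strongly accretive $A_1$ with $\operatorname{Fix}(G)\ne\emptyset$.*

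(ii) *The same holds with weak convergence.*

(iii) *The constants satisfy*
$$\begin{cases}\mu_1(pa_1)^{1-p'}+\mu_2(pa_2)^{1-p'}\le p'2^{2-p'},&1<p\le2,\\ \mu_1/a_1+\mu_2/a_2\le4/(p-1),&2\le p<\infty.\end{cases}$$

*For $p=2$, the equivalence also holds if only systems with $C_1=C_2$ are considered.*

*Proof.* By Lemma 2.5, (iii) is (1.3). It implies (i) by Theorem 3.1, applied with $A=0$, $B=B_1=N_{C_1}$, $B_2=N_{C_2}$, a constant $f$, and $L=1+\max_i\mu_ia_i^{1-q'}$. Clearly (i) implies (ii). Theorem 3.2 shows that (ii) implies (iii). $\square$

## References

[1] K. Goebel, S. Reich, Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings, Marcel Dekker, New York, 1984.

[2] K. Aoyama, H. Iiduka, W. Takahashi, Weak convergence of an iterative sequence for accretive operators in Banach spaces, Fixed Point Theory Appl. 2006 (2006), Article ID 35390.

[3] L.C. Ceng, C.Y. Wang, J.C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, Math. Methods Oper. Res. 67 (2008), 375-390.

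[4] Y.L. Song, L.C. Ceng, A general iteration scheme for variational inequality problem and common fixed point problems of nonexpansive mappings in q-uniformly smooth Banach spaces, J. Global Optim. 57 (2013), 1327-1348.

[5] G. Cai, Viscosity iterative algorithm for variational inequality problems and fixed point problems in a real q-uniformly smooth Banach space, Fixed Point Theory Appl. 2015 (2015), Article ID 67.

[6] X. Qin, S.S. Chang, Y.J. Cho, S.M. Kang, Approximation of solutions to a system of variational inclusions in Banach spaces, J. Inequal. Appl. 2010 (2010), Article ID 916806.

[7] Y. Yang, Viscosity approximation methods for zeros of accretive operators, J. Nonlinear Funct. Anal. 2019 (2019), Article ID 49.

[8] S. Bartz, M.N. Dao, H.M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, arXiv:1910.14185.

[9] P. Giselsson, W.M. Moursi, On compositions of special cases of Lipschitz continuous operators, arXiv:1912.13165.

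[10] H.H. Bauschke, P.L. Combettes, S. Reich, The asymptotic behavior of the composition of two resolvents, Nonlinear Anal. 60 (2005), 283-301.

[11] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[12] S. Kakutani, Topological properties of the unit sphere of a Hilbert space, Proc. Imp. Acad. Tokyo 19 (1943), 269-271.

[13] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989), 379-416.

[14] H.K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991), 1127-1138.

[15] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240-256.

[16] R.E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Trans. Amer. Math. Soc. 179 (1973), 251-262.

[17] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287-292.

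[18] C.E. Chidume, C.O. Chidume, Iterative approximation of fixed points of nonexpansive mappings, J. Math. Anal. Appl. 318 (2006), 288-295.

[19] T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, Proc. Amer. Math. Soc. 135 (2007), 99-106.

[20] T. Suzuki, Moudafi's viscosity approximations with Meir-Keeler contractions, J. Math. Anal. Appl. 325 (2007), 342-352.
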